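# Max-plus time doubling and its limits for linear regulator problems with non-quadratic concave running payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-plus fundamental solutions propagate a discrete time linear regulator problem to horizon $K$ in $O(\log K)$ matrix operations, provided that the running payoff is quadratic. This paper treats concave running payoffs that peak at the origin and whose curvature lies within a factor $\kappa$ of a quadratic form. The terminal payoff is assumed concave. A randomized method is developed that computes the value to normalized accuracy $\varepsilon$, in exact arithmetic and with proximal access to the payoffs. For fixed $\kappa$ and $\varepsilon$, its cost is $\log K$ times a polynomial in the dimension, and the number of payoff evaluations is bounded independently of $K$. No stability, controllability or turnpike property is assumed. A lower bound for all randomized algorithms shows that, up to powers of $\log K$, the least possible exponent of the state dimension in the number of evaluations is asymptotic to $\ln(1/\varepsilon)\big/\big(2\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\big)$ as $\varepsilon\to0$.

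## I. Introduction

Long horizons are inexpensive in linear quadratic control, because two copies of the solution on one horizon can be composed to give the solution on twice that horizon [1]. McEneaney [2] expressed this doubling principle through a max-plus fundamental solution. Zhang and Dower [3] developed it for discrete time regulators with non-quadratic terminal payoffs, reducing these to $O(\log K)$ matrix operations and a static maximization. Their running payoff must remain quadratic, since otherwise the kernels being composed are no longer described by matrices.

For non-quadratic running payoffs, the available methods give up part of this efficiency. Max-plus approximation of general functions suffers from the curse of dimensionality [4]. Operator splitting is polynomial in the dimension, but linear in $K$ [5]. Temporal parallelization reduces the depth of a computation, but not its total work [6]. Coarsening of the horizon is justified by exponential decay of sensitivity [7], so its guarantees deteriorate in the presence of slow or undamped modes. The question is whether cost logarithmic in the horizon and polynomial in the dimension is possible at all.

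This paper shows that it is possible at every fixed accuracy, for concave payoffs with bounded curvature ratio $\kappa$, and determines the price. Let $n$ be the state dimension, and put

$$\rho\doteq\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \alpha\doteq\frac{\ln(1/\varepsilon)}{2\ln(1/\rho)},\qquad \nu\doteq n\min\{n,\log_2K\}. \tag{1}$$

Let $\mathsf Q$ be the number of evaluations of the running payoff (value, gradient or proximal point) needed to find the value to relative error $\varepsilon$, with zero terminal payoff. It is proved that

$$c^{-1}\min\{K,\;n^{(1-o(1))\alpha}\}\ \le\ \mathsf Q\ \le\ c\,\min\{K,\;\nu^{(1+o(1))\alpha}\}, \tag{2}$$

where $c$ is independent of $n$ and $K$, and $o(1)\to0$ as $\varepsilon\to0$ with $\kappa$ fixed. Thus linear growth in the horizon is unavoidable until $K$ is about $n^\alpha$, and the growth then essentially stops. The method attaining the second upper bound uses $O(\log K)$ matrix operations for each evaluation that the bound allows. The exponent $\alpha\approx\frac14\sqrt\kappa\ln(1/\varepsilon)$ is the classical iteration count of optimal first order methods [8].

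Several known ideas are used. The underlying iteration is Peaceman–Rachford splitting [9], with the contraction factor of [10] and a value functional related to the envelope of [11]. The sampling estimate adapts the Hankel operator argument by which Boyd and Doyle [12] compared peak and RMS gains. Variance is reduced by multilevel Picard iteration [13], which was applied to discounted Bellman equations in [14]. Length-squared and rejection sampling follow [15], [16]. The lower bound uses Shamir's secret sharing [17], iterated along a tree in the manner of the sum-check protocol [18].

The closest complexity results concern other problems. Zhang and Jaillet [19] evaluate a first order method locally on a scenario tree, with cost linear in the number of stages and exponential in a power of $1/\varepsilon$. Montanaro and Shao [20] bound the query complexity of functions of sparse matrices by the sparsity raised to a multiple of the approximate degree. In the present problem the linear operator is dense, and its memory may be arbitrarily long. The new points are that the order of the plant takes the place of sparsity, and that a time invariant plant with a single convex cost can force the resulting bound.

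Section II states the problem. Section III develops the computational method, and Section IV proves the lower bound and (2). Section V gives examples with indefinite payoffs and with constraints, and Section VI concludes. Throughout, $|\cdot|$ is the Euclidean norm, while $\|\cdot\|$ is the $\ell_2$ norm of a sequence or the spectral norm of a matrix. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\|X\|_{\rm rms}\doteq(\mathbb E\|X\|^2)^{1/2}$. A function $\phi$ has *curvature in* $[a,b]$ if $\phi-\frac a2|\cdot|^2$ and $\frac b2|\cdot|^2-\phi$ are convex. Curvature in $[-b,b]$ is equivalent to having a $b$-Lipschitz gradient. For closed proper convex $\phi$, the minimum and the minimizer of $\phi(y)+\frac12|y-v|^2$ over $y$ are denoted by $\mathrm{env}_\phi(v)$ and $\mathrm{prox}_\phi(v)$.

## II. Linear regulator problems with non-quadratic running payoff

### A. Optimal control problem

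Consider the system

$$x_{k+1}=Ax_k+Bw_k,\qquad y_k=Cx_k+Dw_k,\qquad x_0=x, \tag{3}$$

with $x_k\in\mathbb R^n$, $w_k\in\mathbb R^m$ and $y_k\in\mathbb R^p$. For $K\ge2$, the value function is

$$W_K(x)\doteq\sup_{w}\Big\{-\sum_{k=0}^{K-1}f(y_k)+\Psi(x_K)\Big\}. \tag{4}$$

**Assumption 2.1:** *(i) $\operatorname{rank}D=m$. (ii) $\Psi:\mathbb R^n\to\mathbb R\cup\{-\infty\}$ is concave, upper semicontinuous, and finite at some state reachable from $x$ in $K$ steps.*

This assumption is in force throughout. For $\kappa>1$, let $\mathscr F_\kappa$ be the class of running costs $f:\mathbb R^p\to\mathbb R$ with curvature in $[\kappa^{-1/2},\kappa^{1/2}]$, $f(0)=0$ and $\nabla f(0)=0$. The reference quadratic form $|Cx+Dw|^2$ may be singular or arbitrarily ill conditioned. Thus $\kappa$ measures only the departure from a quadratic payoff.

On the space $(\mathbb R^p)^K$, define $F(y)\doteq\sum_kf(y_k)$. Define $g(y)\doteq-\Psi(x_K)$ if $y$ is an output of (3), and $g(y)\doteq+\infty$ otherwise. By Assumption 2.1, $x_K$ is an affine function of the output, and $g$ is closed, proper and convex. Hence $W_K(x)=-\min(F+g)$.

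The optimal output for the quadratic cost $\frac12|y|^2$ is $y^0\doteq\mathrm{prox}_g(0)$. Errors are measured against

$$\mathsf E\doteq\|y^0\|^2/(2\sqrt\kappa).$$

**Remark 2.2:** If $\Psi\le0$, then $F+g\ge\kappa^{-1/2}(\frac12\|\cdot\|^2+g)\ge\mathsf E$. An error of $\varepsilon\mathsf E$ is then a relative error of at most $\varepsilon$. In particular, $\Psi$ may be $0$ at a point $z$ and $-\infty$ elsewhere. In that case (4) is the max-plus fundamental solution of the non-quadratic problem, evaluated at $(x,z)$.

### B. Computational model

A *query* specifies $\xi\in\mathbb R^p$ and $\tau\ge0$. It returns $y=\mathrm{prox}_{\tau f}(\xi)$, together with $f(y)$ and $\nabla f(y)$. The case $\tau=0$ is an ordinary value and gradient evaluation. The method uses only $\tau=1$, whereas the lower bound allows every $\tau$.

A *matrix operation* is a standard linear algebra operation, such as a product, pseudo-inverse or orthonormalization, on matrices of size $O(n+p)$ in exact arithmetic. An operation on time indices, or the drawing of a uniform or Poisson variable, is counted in the same way. The payoff $\Psi$ is accessed only through the static concave maximization (10) below.

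### C. Duality and a fixed point equation

**Lemma 2.3:** *The map $f\mapsto\varphi\doteq\frac12|\cdot|^2-2\,\mathrm{env}_f$ is a bijection from $\mathscr F_\kappa$ onto the functions with $\rho$-Lipschitz gradient that satisfy $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Furthermore, $h\doteq\nabla\varphi=2\,\mathrm{prox}_f-I$.*

*Proof:* The convex conjugate of $f+\frac12|\cdot|^2$ is $\frac14|\cdot|^2+\frac12\varphi$, and its gradient is $\mathrm{prox}_f$. Conjugation exchanges curvature in $[1+\kappa^{-1/2},1+\kappa^{1/2}]$ with curvature in the reciprocal interval $[\frac{1-\rho}2,\frac{1+\rho}2]$. It also preserves the property of having minimum value zero at the origin. ■

Let $h$ act on sequences entry by entry. Define the nonexpansive map $\mathcal R\doteq2\,\mathrm{prox}_g-I$, and the functional

$$\mathcal J(v)\doteq\mathrm{env}_F(v)+\mathrm{env}_g(h(v))-\tfrac14\|v-h(v)\|^2. \tag{5}$$

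**Lemma 2.4:** *The map $\mathcal R\circ h$ has a unique fixed point $v^*$, and $y^*\doteq\mathrm{prox}_F(v^*)$ is the optimal output. For every $v$,*

$$\|v-v^*\|\le\sqrt\kappa\,\|v-\mathcal R(h(v))\|,\qquad |\mathcal J(v)+W_K(x)|\le\|v-v^*\|^2. \tag{6}$$

*In particular, $\|v^*\|\le R\doteq2\sqrt\kappa\,\|y^0\|$.*

*Proof:* The map is a $\rho$-contraction, and $(1-\rho)^{-1}\le\sqrt\kappa$. This gives $v^*$ and the first inequality. Taking $v=0$ gives the last assertion.

Put $u^*=h(v^*)$. Then $y^*=\frac12(v^*+u^*)=\mathrm{prox}_g(u^*)$. Hence $\lambda^*=\frac12(v^*-u^*)$ satisfies $\lambda^*=\nabla F(y^*)$ and $-\lambda^*\in\partial g(y^*)$, so $y^*$ is optimal.

The function $\mathrm{env}_F(v)+\mathrm{env}_g(u)-\frac14\|v-u\|^2$ of the pair $(v,u)$ equals $F(y^*)+g(y^*)$ at $(v^*,u^*)$. Its gradient is $\frac12\big(u-h(v),\,v-\mathcal R(u)\big)$, which is $1$-Lipschitz and vanishes at that point. It therefore differs from $-W_K(x)$ by at most $\frac12\|v-v^*\|^2+\frac12\|u-u^*\|^2$. Setting $u=h(v)$ completes the proof. ■

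## III. Max-plus fundamental solution and computational method

The iterates of $\mathcal R\circ h$ have $K$ entries, and so cannot be written down. They are instead represented by procedures that evaluate one entry on request.

### A. Access to extremals by doubling

Let $\mathrm S_k(\xi,z)$ be the maximum of $-\frac12\sum_{j<k}|y_j|^2$ over trajectories from $\xi$ to $z$ in $k$ steps. This is the fixed endpoint fundamental solution of [3]. It is a quadratic form on the subspace of pairs that can be joined, and $-\infty$ elsewhere. It satisfies

$$\mathrm S_{k+l}(\xi,z)=\max_{\zeta}\{\mathrm S_k(\xi,\zeta)+\mathrm S_l(\zeta,z)\}. \tag{7}$$

One composition (7) costs $O(1)$ matrix operations, and yields the maximizer as a linear function of $(\xi,z)$.

The output of least energy between two given end states is called an *extremal*. Equivalently, an extremal is an output that is orthogonal to all outputs with zero end states. The extremals on an interval form a linear space of dimension at most $2n$.

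**Lemma 3.1:** *Let $(Y_j)$ be a sequence of matrices with $O(n+p)$ columns, on an interval of length at most $K$. Suppose that each column is an extremal with known end states. Then any $Y_j$ can be evaluated, and an index $j$ can be drawn with probability proportional to $\|Y_j\|_F^2$, in $O(\log K)$ matrix operations.*

*Proof:* Bisect the interval recursively. At most two lengths occur at each depth, so all the required kernels follow from $O(\log K)$ compositions. The restriction of an extremal to a subinterval is an extremal. Hence the end states at a node determine, through (7), the states at its splitting point and the energies of its two children. To evaluate an entry, descend to its leaf. To draw an index, descend with probabilities proportional to the energies. ■

Let $\Pi_0$ be the orthogonal projector onto the outputs with $x_0=x_K=0$. Let $\Pi$ be the projector onto the outputs with $x_0=x_K$, this common state being free. The latter space is invariant under cyclic shifts. Consequently, with indices modulo $K$,

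$$(\Pi u)_j=\sum_{l\in\mathbb Z_K}G_lu_{j-l},\qquad G_{-l}=G_l^T. \tag{8}$$

For $\eta\in\mathbb R^p$, the sequence $(G_l\eta)$ is the periodic output nearest to $(\eta,0,\dots,0)$. It is found by maximizing

$$-\tfrac12|Cx_0+Dw_0-\eta|^2+\mathrm S_{K-1}(Ax_0+Bw_0,x_0)$$

over $(x_0,w_0)$. This gives $G_0$, and shows that Lemma 3.1 applies to $(G_l)_{l=1}^{K-1}$.

Let the columns of $U$ be an orthonormal basis of the extremals on $[0,K)$, and denote its block rows by $U_j$. Write $Ub(z)$ for the extremal from $x$ to a reachable state $z$. Then $\Pi-\Pi_0=U\Xi U^T$, where $\Xi$ projects onto the coordinates of the extremals with equal end states. The end states of the columns of $U$, the injective affine map $b$, and $\Xi$ all follow from $\mathrm S_K$ in $O(1)$ matrix operations.

The outputs from $x$ to $z$ form the set $Ub(z)+\operatorname{range}\Pi_0$. Minimizing first over this set and then over $z$ gives

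$$\mathrm{env}_g(u)=\tfrac12\|u\|^2-\tfrac12\langle u,\Pi u\rangle-\sigma(U^Tu),\qquad \mathcal R(u)=2\Pi u-u+2U\nabla\sigma(U^Tu), \tag{9}$$

where $\sigma(a)\doteq\Omega(a)-\frac12a^T\Xi a$ and

$$\Omega(a)\doteq\max_z\{\Psi(z)+\mathrm S_K(x,z)+a^Tb(z)\}. \tag{10}$$

Problem (10) is called a *terminal problem*. It is the final step of the method of [3], with a linear term added. Its maximizer $z$ gives $\nabla\Omega(a)=b(z)$. As $\Omega$ is the conjugate of a $1$-strongly convex function of $b$, it has curvature in $[0,1]$. Hence $\nabla\sigma$ is $1$-Lipschitz. Also, $|\nabla\sigma(0)|=\|y^0\|\le R/2$.

### B. Sampling the linear quadratic solution operator

The sequence $G_l$ need not decay. It can nevertheless be sampled with a variance controlled by the order of the plant. Put $\bar G_l\doteq1$ for the residues $l=0,\pm1,\pm2,\pm3$, and $\bar G_l\doteq\|G_l\|_F$ otherwise. Then $\|G_l\|\le\bar G_l$.

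**Theorem 3.2:** *There is a probability distribution $\pi$ on $\mathbb Z_K$, positive wherever $G_l\ne0$, such that*

$$\sum_{l:\,\pi_l>0}\bar G_l^2/\pi_l\le23^2\,\nu. \tag{11}$$

*A draw from $\pi$, together with the corresponding $\pi_l$ and $G_l$, costs $O(\log K)$ matrix operations.*

*Proof:* Put $K'=\lfloor K/2\rfloor$. Let $\mathsf H$ be the block of $\Pi$ with rows in $[0,K')$ and columns outside that interval. Suppose that $u$ vanishes on $[0,K')$. An output on $[0,K')$ with zero end states extends by zero to a periodic output. This extension is orthogonal to $u$, and hence to $\Pi u$. So the restriction of $\Pi u$ to $[0,K')$ is an extremal. Thus $\operatorname{rank}\mathsf H\le2n$. Since $\|\mathsf H\|\le1$,

$$\|\mathsf H\|_*\le2n,\qquad\|\mathsf H\|_F^2\le2n.$$

Partition $\mathbb Z_K$ into cells. These are the singletons $0,\pm1,\pm2,\pm3$, the nonempty sets $J_s=[2^s,2^{s+1})\cap[1,K']$ for $s\ge2$, and the sets $(-J_s)\setminus J_s$. Give a cell $J$ the weight

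$$Z_J\doteq\Big(|J|\sum_{l\in J}\bar G_l^2\Big)^{1/2}.$$

Let $\mathsf H_s$ be the block of $\mathsf H$ with rows $j\in[2^{s-2},2^{s-1})$ and columns $-i$, where $i\in[2^{s-1},2^{s+1})\cap[1,K']$. Each of its block rows contains every $G_l$ with $l\in J_s$. Therefore

$$Z_{J_s}\le2\|\mathsf H_s\|_F\le2\|\mathsf H_s\|_*.$$

The $\mathsf H_s$ have disjoint rows, so $\sum_sZ_{J_s}^2\le8n$. Those with $s$ of a given parity also have disjoint columns, so their nuclear norms sum to at most $\|\mathsf H\|_*$. Hence $\sum_sZ_{J_s}\le8n$. There are at most $\log_2K$ values of $s$. By the symmetry in (8), the total weight satisfies

$$Z\doteq\sum_JZ_J\le7+2\min\{8n,\sqrt{8n\log_2K}\}\le23\sqrt\nu.$$

For $l$ in a cell $J$ of positive weight, set $\pi_l=|J|\bar G_l^2/(ZZ_J)$, and set $\pi_l=0$ elsewhere. The cell $J$ then has probability $Z_J/Z$, and contributes at most $ZZ_J$ to the sum in (11). This proves (11).

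All but two of the cell lengths are powers of two. Hence $O(\log K)$ compositions give the kernels of all cells, and of the intervals from each cell boundary to $K$. These determine the states at the cell boundaries, and so all the weights. A draw is made by selecting a cell and applying Lemma 3.1 within it. ■

Put $\pi'_j\doteq\|U_j\|_F^2/\|U\|_F^2$. An *estimator of size $N$* consists of independent draws $l_1,\dots,l_N$ from $\pi$ and $j_1,\dots,j_N$ from $\pi'$. It defines the linear maps

$$(\widehat\Pi u)_j\doteq\frac1N\sum_{i=1}^N\frac{G_{l_i}u_{j-l_i}}{\pi_{l_i}},\qquad\widehat Vu\doteq\frac1N\sum_{i=1}^N\frac{U_{j_i}^Tu_{j_i}}{\pi'_{j_i}}.$$

The same lags are used for every $j$, so $\widehat\Pi$ is a filter with $N$ taps. These maps are unbiased for $\Pi$ and $U^T$. By (11) and $\|U\|_F^2\le2n$, every $u$ independent of the estimator satisfies

$$\|\widehat\Pi u-\Pi u\|_{\rm rms}\le23\sqrt{\nu/N}\,\|u\|_{\rm rms},\qquad\|\widehat Vu-U^Tu\|_{\rm rms}\le\sqrt{2n/N}\,\|u\|_{\rm rms}. \tag{12}$$

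### C. Propagation of the iterates

Fix $\theta\in(\rho,1)$, and put $M\doteq\lceil200^2\nu/(\theta-\rho)^2\rceil$. Start from $v^0=u^0=0$. At stage $s=0,1,\dots$, draw fresh independent estimators $(\widehat\Pi_{s,r},\widehat V_{s,r})$ of size $M^{s+1-r}$ for $1\le r\le s$, and define

$$\begin{aligned}a^s&\doteq\sum_{r=1}^s\widehat V_{s,r}(u^r-u^{r-1}),&\beta^s&\doteq2\nabla\sigma(a^s),\\ v^{s+1}&\doteq2\sum_{r=1}^s\widehat\Pi_{s,r}(u^r-u^{r-1})-u^s+U\beta^s,\qquad&u^{s+1}&\doteq h(v^{s+1}).\end{aligned} \tag{13}$$

Only the draws and the vectors $\beta^s$ are stored. One *unit* of work denotes one query and $O(\log K)$ matrix operations.

**Lemma 3.3:** *For all $s\ge0$,*

$$\|v^s-v^*\|_{\rm rms}\le\theta^sR,\qquad\|v^s\|_{\rm rms}\le2R,\qquad\|\beta^s\|_{\rm rms}\le7R.$$

*Stage $s$ costs $O((4M)^{s+1})$ units and one terminal problem. Thereafter, any entry of $v^{s+1}$ and $u^{s+1}$ costs $O((4M)^{s+1})$ units.*

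*Proof:* The first bound holds for $s=0$ by Lemma 2.4. Suppose that it holds up to $s$. Then, for $1\le r\le s$,

$$\|u^r-u^{r-1}\|_{\rm rms}\le\rho(\theta^r+\theta^{r-1})R\le2\theta^rR.$$

These differences sum to $u^s$. Comparing (13) with (9), and applying (12) and $\theta\sqrt M\ge2$, gives

$$\|v^{s+1}-\mathcal R(u^s)\|_{\rm rms}\le50\sqrt\nu\sum_{r=1}^s\frac{2\theta^rR}{M^{(s+1-r)/2}}\le200\sqrt{\nu/M}\;\theta^sR\le(\theta-\rho)\theta^sR.$$

Since $\|\mathcal R(u^s)-v^*\|_{\rm rms}\le\rho\theta^sR$, the first bound holds for $s+1$. The second follows from $\|v^*\|\le R$. The same estimate gives $\|a^s-U^Tu^s\|_{\rm rms}\le R$, so that $\|a^s\|_{\rm rms}\le3R$. The third bound then follows from $|\beta^s|\le R+2|a^s|$.

Let $\mathsf c_s$ count the calls in the recursive evaluation of an entry of $(v^s,u^s)$. Then $\mathsf c_0=1$, and

$$\mathsf c_{s+1}\le1+\mathsf c_s+\sum_{r=1}^sM^{s+1-r}(\mathsf c_r+\mathsf c_{r-1}).$$

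Induction gives $\mathsf c_{s+1}\le(2+\frac83M)(4M)^s\le(4M)^{s+1}$. The same sum bounds the cost of the draws and of $a^s$. ■

Estimating the value requires locating the times at which the iterate is large. These may form a very small part of the horizon. Conditionally on the estimators, let $\mathscr P_s(\Lambda)$ denote a random multiset of times whose multiplicities are independent Poisson variables with means $\Lambda|v^s_j|^2$.

**Lemma 3.4:** *For $s\ge1$ and fixed $\Lambda>0$, $\mathscr P_s(\Lambda)$ can be generated exactly, at an expected cost of $O\big(2^s+\Lambda R^2M(8M)^s\big)$ units.*

*Proof:* Collect the terms of (13) as

$$v_j^{s+1}=U_j\beta^s+\sum_{r=1}^s\sum_{\iota\in I_{s,r}}\Gamma_\iota u^r_{j-l_\iota}.$$

Here $I_{s,r}$ indexes the taps of $2\widehat\Pi_{s,r}$, together with those of $-2\widehat\Pi_{s,r+1}$ if $r<s$, or the single tap $-I$ if $r=s$. Replacing $G_l$ by $\bar G_l$, and $I$ by $1$, gives known bounds $\bar\Gamma_\iota\ge\|\Gamma_\iota\|$. Their sum $\gamma_{s,r}$ over $I_{s,r}$ is independent of the earlier stages. By (11), $\mathbb E\gamma_{s,r}^2\le92^2\nu\le M$.

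The numbers $2^{-s}$ and $2^{-(s+1-r)}$, $1\le r\le s$, sum to one. Also $|u^r_k|\le|v^r_k|$. The Cauchy–Schwarz inequality therefore gives

$$|v_j^{s+1}|^2\le\mu_j\doteq2^s|\beta^s|^2\|U_j\|_F^2+\sum_{r=1}^s2^{s+1-r}\gamma_{s,r}\sum_{\iota\in I_{s,r}}\bar\Gamma_\iota|v^r_{j-l_\iota}|^2.$$

For each $r$, generate $\mathscr P_r(2^{s+1-r}\gamma_{s,r}^2\Lambda)$ recursively and independently. Shift each of its points, independently, by $l_\iota$ with probability $\bar\Gamma_\iota/\gamma_{s,r}$. Add a Poisson number of draws from $\pi'$, with mean $\Lambda2^s|\beta^s|^2\|U\|_F^2$. The union is a Poisson multiset with means $\Lambda\mu_j$. Retaining each point $j$ with probability $|v_j^{s+1}|^2/\mu_j$ produces $\mathscr P_{s+1}(\Lambda)$.

Each candidate point costs at most $c(4M)^{s+1}$ units, for an absolute constant $c$. Apart from the overhead of at most $2^s$ recursive calls, the conditional expected cost of $\mathscr P_s(\Lambda)$ is therefore at most $\Lambda\mathsf p_s$, where

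$$\mathsf p_{s+1}=\sum_{r=1}^s2^{s+1-r}\gamma_{s,r}^2\,\mathsf p_r+c(4M)^{s+1}\sum_j\mu_j.$$

For $r\le s$, both $\mathsf p_r$ and $v^r$ are independent of $\gamma_{s,r}$. Lemma 3.3 gives $\mathbb E\sum_j\mu_j\le5\cdot2^{s+1}MR^2$. Since $M\sum_{i\ge1}(4M)^{-i}\le\frac13$, induction yields $\mathbb E\mathsf p_s\le8cR^2M(8M)^s$. ■

### D. Computational method

Given $\varepsilon\in(0,\frac12]$, put

$$\delta\doteq\frac{\varepsilon}{500\,\kappa^{3/2}},\qquad t\doteq\Big\lceil\frac{\ln(1/\delta)}{2\ln(1/\theta)}\Big\rceil. \tag{14}$$

The method consists of the following steps.

❶ Compute the kernels by doubling. Solve (10) with $a=0$ to obtain $R$. If $R=0$, return $\sigma(0)$.

❷ Carry out stages $0,\dots,t-1$ of (13). Write $v=v^t$, $u=u^t$ and $\hat y=\frac12(v+u)$.

❸ Generate $\mathscr P_t(\Lambda)$ with $\Lambda=\nu/(\delta R)^2$. Attach to each of its points $k$ an independent lag $l$ drawn from $\pi$.

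❹ Draw a fresh estimator $\widehat V$ of size $\lceil n/\delta^2\rceil$, and solve (10) with $a=\widehat Vu$.

❺ With $\chi_k\doteq f(\hat y_k)-\frac18|v_k-u_k|^2+\frac12|u_k|^2$, return

$$\widehat W\doteq\sigma(\widehat Vu)-\sum_{(k,l)}\frac{\chi_k-u_k^TG_lu_{k-l}/(2\pi_l)}{\Lambda|v_k|^2}. \tag{15}$$

**Theorem 3.5:** *Suppose that Assumption 2.1 holds, $f\in\mathscr F_\kappa$, $\theta\in(\rho,1)$ and $\varepsilon\in(0,\frac12]$. Then*

$$\mathbb E|\widehat W-W_K(x)|\le\varepsilon\mathsf E,\qquad\mathbb E\|\hat y-y^*\|^2\le\varepsilon\mathsf E.$$

*The method solves at most $t+1$ terminal problems. In expectation, it uses at most $L$ queries and $L\log_2K$ matrix operations, where*

$$L\doteq\frac{c_1\kappa^3}{\varepsilon^2}\Big(\frac{c_1\nu}{(\theta-\rho)^2}\Big)^{t+2} \tag{16}$$

*and $c_1$ is an absolute constant. Any entry of $\hat y$ can be evaluated within the same bounds. In particular, $\theta=\frac12(1+\rho)$ gives*

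$$L\le(2\kappa n)^{O(\sqrt\kappa\,\ln(\kappa/\varepsilon))},$$

*uniformly in $K$, $A$, $B$, $C$, $D$ and $x$.*

*Proof:* If $R=0$, then $v^*=y^*=0$ and $W_K(x)=-\mathcal J(0)=\sigma(0)$, and $\hat y=0$ may be taken. Suppose that $R>0$. By Lemmas 2.4 and 3.3, both $\mathbb E|\mathcal J(v)+W_K(x)|$ and $\mathbb E\|\hat y-y^*\|^2$ are at most $\theta^{2t}R^2\le\delta R^2$. By (5) and (9),

$$\mathcal J(v)=\sum_k\chi_k-\tfrac12\langle u,\Pi u\rangle-\sigma(U^Tu). \tag{17}$$

Since $0\le f(\hat y_k)\le\mathrm{env}_f(v_k)\le\frac12|v_k|^2$ and $|u_k|\le|v_k|$, it follows that $|\chi_k|\le|v_k|^2$.

Condition on step ❷. The mean of the Poisson sum in (15) equals the first two terms of (17). Its variance is

$$\sum_{k:\,v_k\ne0}\ \sum_l\pi_l\frac{\big(\chi_k-u_k^TG_lu_{k-l}/(2\pi_l)\big)^2}{\Lambda|v_k|^2}\le\frac{2+\frac12 23^2\nu}{\Lambda}\,\|v\|^2.$$

Its expected absolute deviation is therefore at most $33\delta R^2$.

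By (12), the vector $e=\widehat Vu-U^Tu$ satisfies $\|e\|_{\rm rms}\le3\delta R$. The Lipschitz bound on $\nabla\sigma$ gives

$$\mathbb E|\sigma(\widehat Vu)-\sigma(U^Tu)|\le\mathbb E\big[(R/2+\|u\|+|e|)\,|e|\big]\le17\delta R^2.$$

The total expected error is at most $51\delta R^2=408\,\kappa^{3/2}\delta\,\mathsf E\le\varepsilon\mathsf E$.

The expected number of points in step ❸ is at most $4\nu/\delta^2$. Lemmas 3.3 and 3.4 thus bound the expected work by $O(\nu\delta^{-2}M(8M)^t)$ units, which gives (16). For $\theta=\frac12(1+\rho)$, the last assertion follows from $\nu\le n^2$ and $\ln(1/\theta)\ge1-\theta=\theta-\rho=(\sqrt\kappa+1)^{-1}$. ■

**Remark 3.6:** The sequence $\hat y$ approximates the optimal output, but need not satisfy (3) exactly. The proof does not use time invariance of $f$, so the theorem also holds for costs $f_k\in\mathscr F_\kappa$ that depend on $k$.

## IV. A lower bound for all randomized methods

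Let $\mathsf Q(n,K,\kappa,\varepsilon)$ be the least integer $Q$ with the following property. For every system (3) with at most $n$ states, every $x$, and $\Psi=0$, some randomized algorithm making at most $Q$ queries returns $W_K(x)$ to relative error $\varepsilon$ with probability at least $\frac23$, for every $f\in\mathscr F_\kappa$. All other computation is free.

**Theorem 4.1:** *There is an absolute constant $c_2>0$ such that, if $\kappa>1$, $d\in\mathbb Z_{>0}$ and $0<\varepsilon\le2^{-14}\rho^{2d+1}/d$, then for all $n\ge3$ and $K\ge2$,*

$$\mathsf Q(n,K,\kappa,\varepsilon)\ge\Big\lfloor\big(c_2\,\varepsilon^{12}\kappa^{-4}\big)^d\min\{K,\;(n/\ln n)^d\}\Big\rfloor. \tag{18}$$

The proof hides one bit in the leaves of a tree of depth $d$. The running cost reveals one leaf at a time, as selected by a clock. The plant gathers these values on $d$ separate time scales, and the optimality conditions decode one level of the tree on each scale. Each decoding attenuates the signal by little more than the unavoidable factor $\rho$.

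Fix a prime $q$ with $\ell\doteq q-1\ge8d$, and a generator $\omega$ of $\mathbb F_q^*$. Put

$$r\doteq\Big\lfloor\frac\ell{8d}\Big\rfloor,\qquad H\doteq\Big\lceil\frac{225\kappa}{\varepsilon^2}\Big\rceil,\qquad m_0\doteq\lceil256d^2\ln q\rceil.$$

### A. A tree of shared secrets

A node of height $i\in\{0,\dots,d\}$ is a tuple $(j_{i+1},\dots,j_d)\in\mathbb Z_\ell^{d-i}$. Label the root by $b\in\{0,1\}\subset\mathbb F_q$. Each internal node independently draws a polynomial $X$ over $\mathbb F_q$, uniformly among those of degree at most $r$ whose constant term is its label. It gives its child $j\in\mathbb Z_\ell$ the label $X(\omega^j)$.

**Lemma 4.2:** *The joint law of the labels of any fixed set of fewer than $(r+1)^d$ leaves does not depend on $b$.*

*Proof:* The claim is proved by induction on the height $i$, for an arbitrary root label. For $i=0$ the set is empty. For $i\ge1$, at most $r$ children have $(r+1)^{i-1}$ or more selected leaves below them. The labels of these children are independent and uniform, whatever $X(0)$ may be. Given $X$, the subtrees are independent. By the induction hypothesis, the law of the selected leaves in each remaining subtree does not depend on $X$. ■

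Choose unit vectors $e_a\in\mathbb R^{m_0}$, $a\in\mathbb F_q$, with $|\langle e_a,e_{a'}\rangle|\le1/(8d)$ for $a\ne a'$. These exist because, by Hoeffding's inequality, a pair of normalized random sign vectors violates the bound with probability at most $2q^{-2}$. Define the unit vectors

$$\zeta(X)\doteq\ell^{-1/2}\big(e_{X(\omega^{-j})}\big)_{j\in\mathbb Z_\ell},\qquad c(\mathbf j)\doteq d^{-1/2}(e_{j_1},\dots,e_{j_d}),$$

where $\mathbf j=(j_1,\dots,j_d)$ is a leaf, with digits read in $\{0,\dots,\ell-1\}\subset\mathbb F_q$. Distinct polynomials of degree at most $r$ agree at no more than $r$ points. Hence, for $X\ne X'$ and $\mathbf j\ne\mathbf j'$,

$$|\zeta(X)-\zeta(X')|^2\ge2\Big(1-\frac1{4d}\Big),\qquad|2c(\mathbf j)-2c(\mathbf j')|^2\ge\frac7d. \tag{19}$$

### B. The plant

Put $T_1\doteq H^2$, $P_i\doteq\ell T_i$ and $T_{i+1}\doteq H^2P_i$, and suppose that $K\ge T_{d+1}$. Time $k$ selects the leaf $\mathbf j(k)$ with digits $j_i(k)\doteq\lfloor k/T_i\rfloor\bmod\ell$. Let $X_{i,k}$ be the polynomial of its ancestor of height $i$. This polynomial is constant on each of the consecutive blocks of length $T_{i+1}$. For $1\le i\le d$, define the ideal signals

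$$c_k\doteq c(\mathbf j(k)),\qquad s_k^i\doteq e_{X_{i,k}(\omega^{j_i(k)})},\qquad z_k^i\doteq\zeta\big(X_{i,k}(\omega^{j_i(k)}\,\cdot\,)\big).$$

Thus $s_k^i$ encodes the label of the ancestor of height $i-1$. The vector $z_k^i$ encodes the labels of that node and all its siblings.

With $N\doteq\ell H^2\le P_i$, the Fejér kernel

$$\mathcal F_i(l)\doteq\frac1{NP_i}\Big|\sum_{a=0}^{N-1}\exp(2\pi\sqrt{-1}\,al/P_i)\Big|^2$$

is a probability distribution on $\mathbb Z_{P_i}$. For $j\in\mathbb Z_\ell$, let $\varpi_{i,j}$ be the distribution on $l\ge0$ proportional to $2^{-l/P_i}\mathcal F_i(l-jT_i)$. Define

$$(\mathcal U_iw)_k\doteq\ell^{-1/2}\Big(\sum_{l=0}^k\varpi_{i,j}(l)\,w_{k-l}\Big)_{j\in\mathbb Z_\ell},\qquad\bar c_k\doteq d^{-1/2}\Big(\sum_{l\in\mathbb Z_{P_i}}\mathcal F_i(l)\,e_{j_i(k-l)}\Big)_{i=1}^d.$$

The plant has inputs $w^1,\dots,w^d$, each with values in $\mathbb R^{m_0}$, and output

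$$y=\big(\bar c;\ w^1,\mathcal U_1w^1;\ \dots;\ w^d,\mathcal U_dw^d\big). \tag{20}$$

For fixed $i$, all the $\varpi_{i,j}$ are combinations of the same $2N-1$ damped harmonics. So $\mathcal U_i$ is realized with $2N-1$ real states per scalar input, all initially zero. Each of the $d$ blocks of $\bar c$ is the free response of $2N-1$ undamped states. Hence (20) has the form (3), with $D$ of full column rank, and with state and output dimensions at most

$$2d(m_0+1)\ell H^2. \tag{21}$$

Neither the plant nor its initial state depends on the labels.

**Lemma 4.3:** *Each of $\|\mathcal U_is^i-z^i\|$, $\|\mathcal U_i^Tz^i-s^i\|$ and $\|\bar c-c\|$ is at most $7\sqrt{K/H}$.*

*Proof:* Write $T=T_i$ and $P=P_i$. For $0<|l|\le P/2$, the kernel satisfies $\mathcal F_i(l)\le P/(4Nl^2)$. Its mass at distance more than $T/H$ from zero is therefore at most $1/(2H)$.

Call a lag $l\ge0$ *typical* for $j$ if $l<HP$ and $l$ is within $T/H$ of $jT$ modulo $P$. Under $\varpi_{i,j}$, the event $l\ge HP$ has probability $2^{-H}$, and the law of $l$ modulo $P$ is bounded by $2\mathcal F_i(\cdot-jT)$. Thus atypical lags have probability at most $2/H$.

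Call a time $k$ *good* if $[k-HP,k+HP]$ lies in $[0,K)$ and in one block of length $T_{i+1}$, and if $[k-T/H,k+T/H]$ lies in one block of length $T$. The number of other times is at most

$$2HP\cdot\frac{2K}{T_{i+1}}+\frac{2T}H\cdot\frac{2K}T=\frac{8K}H.$$

If $k$ is good and $l$ is typical for $j$, then $X_{i,k\pm l}=X_{i,k}$ and $j_i(k\pm l)=j_i(k)\pm j$. Writing $[j]$ for block $j$ of a vector, this gives

$$s^i_{k-l}=\sqrt\ell\,z^i_k[j],\qquad\sqrt\ell\,z^i_{k+l}[j]=s^i_k.$$

Now $(\mathcal U_i^Tz^i)_k=\ell^{-1}\sum_j\sum_{l<K-k}\varpi_{i,j}(l)\sqrt\ell\,z^i_{k+l}[j]$. In this expression and in $\mathcal U_is^i$, all the averaged vectors have unit length. Each of the first two errors is therefore at most $4/H$ at good times, and at most $2$ at other times. Its squared norm is at most $16K/H^2+32K/H\le49K/H$. The same argument, with $\mathcal F_i$ in place of $\varpi_{i,0}$, applies to each block of $\sqrt d\,(\bar c-c)$. ■

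### C. The running cost

The cost is specified through its potential $\varphi$ of Lemma 2.3. The following interpolation theorem of Wells [21] is used; see also [22]. *Given finitely many points $v_\iota$, vectors $u_\iota$ and numbers $\varphi_\iota$, there is a function with $\rho$-Lipschitz gradient, having value $\varphi_\iota$ and gradient $u_\iota$ at each $v_\iota$, provided that for all $\iota,\iota'$,*

$$\varphi_\iota-\varphi_{\iota'}-\tfrac12\langle u_\iota+u_{\iota'},v_\iota-v_{\iota'}\rangle\le\frac\rho4|v_\iota-v_{\iota'}|^2-\frac1{4\rho}|u_\iota-u_{\iota'}|^2. \tag{22}$$

Denote the coordinates in (20) by $(\mathsf c;\mathsf s^1,\mathsf z^1;\dots;\mathsf s^d,\mathsf z^d)$. Define amplitudes $a_1\doteq\rho/(8\sqrt d)$ and $a_{i+1}\doteq\rho(1-\frac1{2d})a_i$. The potential is

$$\varphi\doteq\varphi_0(\mathsf c,\mathsf s^1)+\sum_{i=1}^{d-1}\varphi_i(\mathsf z^i,\mathsf s^{i+1})+\varphi_d(\mathsf z^d), \tag{23}$$

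with terms constructed as follows.

*For $1\le i<d$:* Prescribe zero value and gradient at the origin. For every polynomial $X$ of degree at most $r$, prescribe value $0$ and gradient $(0,a_{i+1}e_{X(0)})$ at the point $(a_i\zeta(X),0)$. The left side of (22) vanishes. The right side is nonnegative by (19), since $a_{i+1}\le\rho a_i$ and

$$\Big(1-\frac1{2d}\Big)^2\Big(1+\frac1{8d}\Big)\le1-\frac1{4d}.$$

*For $i=d$:* Prescribe zero value and gradient at the origin. At each $a_d\zeta(X)$ prescribe zero gradient, with value $\rho a_d^2/4$ if $X(0)=1$ and value $0$ otherwise. These points are at least $a_d$ apart, so (22) holds.

*For $i=0$:* With $b(\mathbf j)$ denoting the label of the leaf $\mathbf j$, put

$$\varphi_0(\mathsf c,\mathsf s)\doteq a_1\sum_{\mathbf j}\langle\mathsf s,e_{b(\mathbf j)}\rangle\Big(1-d\,|\mathsf c-2c(\mathbf j)|^2-d\,|\mathsf s|^2\Big)_+^2.$$

By (19), the summands are supported in disjoint balls of radius $d^{-1/2}$, none of which contains the origin. For a unit vector $e$, the function $\langle\xi,e\rangle(1-|\xi|^2)_+^2$ is continuously differentiable. In the unit ball, its Hessian has norm at most $12|\xi|-4|\xi|^3\le8$. Hence $\nabla\varphi_0$ has Lipschitz constant at most $8a_1\sqrt d=\rho$.

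The terms of (23) involve disjoint groups of coordinates. By Lemma 2.3, $\varphi$ therefore corresponds to a time invariant cost $f\in\mathscr F_\kappa$. Only $\varphi_0$ depends on the labels.

**Lemma 4.4:** *Every query to $f$ can be answered by reading the label of at most one leaf, which is determined by the query.*

*Proof:* The answer to the query $(\xi,\tau)$ is

$$y=\tfrac12(v+h(v)),\qquad\nabla f(y)=\tfrac12(v-h(v)),\qquad f(y)=\tfrac14|v|^2-\tfrac12\varphi(v)-\tfrac18|v-h(v)|^2,$$

where $v$ is the unique solution of

$$v+\frac{1-\tau}{1+\tau}\,h(v)=\frac{2\xi}{1+\tau}.$$

This equation decouples over the groups in (23). Let $\xi'$ be the $(\mathsf c,\mathsf s^1)$ part of its right side. If $\xi'$ lies in none of the balls, then $\xi'$ itself solves that part of the equation.

Otherwise, solve that part with only the summand whose ball contains $\xi'$. The solution lies in the same ball, since a solution outside it would equal $\xi'$. It therefore also solves the equation with the whole of $\varphi_0$. ■

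**Lemma 4.5:** *With $\Psi=0$, every realization of the labels satisfies*

$$\Big|\frac{W_K(x)}K+\frac12-\frac{\rho a_d^2}8\,b\Big|\le2\varepsilon.$$

*Proof:* Consider the sequences

$$\tilde v\doteq(2c;\ 0,a_1z^1;\ \dots;\ 0,a_dz^d),\qquad\tilde u\doteq(0;\ a_1s^1,0;\ \dots;\ a_ds^d,0).$$

Rescaling the argument of a polynomial preserves its constant term. The construction of $\varphi$ therefore gives $h(\tilde v)=\tilde u$ and $\varphi(\tilde v_k)=\rho a_d^2b/4$ for every $k$.

As $\Psi=0$, $\mathcal R$ is the reflection in the affine space of outputs (20). The clock block of $\mathcal R(\tilde u)-\tilde v$ is $2(\bar c-c)$. On block $i$, $\mathcal R$ is the reflection in the graph of $\mathcal U_i$. Write

$$(s^i,0)=\tfrac12(s^i,z^i)+\tfrac12(s^i,-z^i).$$

By Lemma 4.3, $(s^i,z^i)$ is within $7\sqrt{K/H}$ of that graph. Likewise, $(s^i,-z^i)$ is within $7\sqrt{K/H}$ of $(\mathcal U_i^Tz^i,-z^i)$, which is orthogonal to the graph. So the reflection of $(s^i,0)$ is within $14\sqrt{K/H}$ of $(0,z^i)$. Since $S\doteq\sum_ia_i^2\le1/64$,

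$$\|\mathcal R(\tilde u)-\tilde v\|\le\eta\sqrt K,\qquad\eta\doteq15/\sqrt H\le\varepsilon/\sqrt\kappa.$$

By (6), $|\mathcal J(\tilde v)+W_K(x)|\le\varepsilon^2K$.

It remains to evaluate $\mathcal J(\tilde v)$. Here $\|\tilde v\|^2=(4+S)K$ and $\|\tilde v-\tilde u\|^2=(4+2S)K$. Hence

$$\mathrm{env}_F(\tilde v)=\tfrac14(4+S)K-\tfrac18\rho a_d^2bK.$$

Also, $\mathrm{env}_g(\tilde u)=\frac18\|\tilde u-\mathcal R(\tilde u)\|^2$ is within $\eta K$ of $\frac18(4+2S)K$. Substitution in (5) shows that $\mathcal J(\tilde v)/K$ is within $\varepsilon$ of $\frac12-\frac18\rho a_d^2b$. ■

### D. The optimal exponent

*Proof of Theorem 4.1:* Put $Y=\min\{K^{1/d},n/\ln n\}$ and $Y'=Y/(600d^3H^4)$. Since $d\le1/\varepsilon$ and $H\le226\kappa/\varepsilon^2$, there is an absolute constant $c_2>0$ with

$$Y'/(32d)\ge c_2\varepsilon^{12}\kappa^{-4}Y.$$

If $Y'<32d$, the right side of (18) is zero. Otherwise, Bertrand's postulate provides a prime $q\le Y'$ with $\ell=q-1\ge Y'/4\ge8d$. Then $m_0+1\le300d^2\ln n$, so (21) is at most $n$. Also $T_{d+1}=H^2(\ell H^2)^d\le Y^d\le K$. The construction above is therefore admissible.

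Since $a_d\ge\rho^d/(16\sqrt d)$, the hypothesis on $\varepsilon$ gives $\rho a_d^2/8\ge8\varepsilon$. By Lemma 4.5, $|W_K(x)|\le K$, and any estimate with relative error $\varepsilon$ determines $b$. By Lemma 4.4, an algorithm making $Q$ queries thus finds a uniformly random bit $b$ with probability at least $\frac23$, while reading at most $Q$ leaves.

Fix the random choices of the algorithm. The probability of any transcript is then the probability that a particular set of at most $Q$ leaves has particular labels. If $Q<(r+1)^d$, this probability does not depend on $b$, by Lemma 4.2. The success probability would then be $\frac12$. Hence

$$Q\ge(r+1)^d\ge\big(Y'/(32d)\big)^d,$$

which gives (18). ■

The two bounds combine to give the precise form of (2).

**Theorem 4.6:** *Fix $\kappa>1$ and $\eta\in(0,1)$. For every sufficiently small $\varepsilon>0$ there is a constant $c=c(\kappa,\eta,\varepsilon)$ such that, for all $n\ge3$ and $K\ge2$,*

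$$c^{-1}\min\{K,\;n^{(1-\eta)\alpha}\}\le\mathsf Q(n,K,\kappa,\varepsilon)\le c\min\{K,\;(n\log_2K)^{(1+\eta)\alpha},\;n^{2(1+\eta)\alpha}\},$$

*where $\alpha$ is given by (1).*

*Proof:* For the lower bound, take $d=\lceil(1-\eta/2)\alpha\rceil$. Then $\rho^{2d+1}\ge\rho^3\varepsilon^{1-\eta/2}$, so Theorem 4.1 applies for small $\varepsilon$. The factor $(\ln n)^{-d}$ is absorbed by the reduction of the exponent to $(1-\eta)\alpha$. The floor is harmless because $\mathsf Q\ge1$: the costs $\frac12\kappa^{\pm1/2}|y|^2$ give values in the ratio $\kappa$, and cannot be distinguished without a query.

For the upper bound, choose $\theta$ with $\ln(1/\rho)=(1+\eta/2)\ln(1/\theta)$. Apply Theorem 3.5 with accuracy $\varepsilon/6$, and stop the method if it exceeds $6L$ queries. By Remark 2.2 and Markov's inequality, it succeeds with probability at least $\frac23$. For small $\varepsilon$, $t+2\le(1+\eta)\alpha$, which gives the last two terms of the minimum. The first term follows from (6) by iterating $\mathcal R\circ h$ exactly, at $K$ queries per step. ■

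**Remark 4.7:** The exponents agree asymptotically whenever $\log K=n^{o(1)}$. For longer horizons they may differ by a factor of up to two, and this gap is not closed here. For no fixed $\kappa>1$ is there a method whose query count is polynomial in $n$, $\log K$ and $1/\varepsilon$ jointly. The plant (20) contains uncontrollable oscillators, as does a regulator with periodic reference signals.

## V. Examples

Two classes of problems that are not initially of the required form are reduced to Theorem 3.5.

### A. Indefinite running payoffs

Consider the running payoff

$$\phi(\Phi^{1/2}x)-\tfrac{\gamma^2}2|w|^2,$$

where $\Phi\ge0$, $\nabla\phi$ is $1$-Lipschitz, $\phi(0)=0$ and $\nabla\phi(0)=0$. The function $\phi$ need be neither convex nor concave. The choice $\phi=\frac12|\cdot|^2$ is the payoff of [3].

Write $x_+=Ax+Bw$. Suppose that the bounded real inequality

$$\mathsf d(x,w)\doteq\gamma_0^2|w|^2-x^T\Phi x-x_+^TPx_++x^TPx\ge0$$

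holds for all $(x,w)$, for some symmetric $P$ and some $\gamma_0\in(0,\gamma)$. With $\vartheta=\gamma/\gamma_0$, the negative of the running payoff equals

$$\tfrac\vartheta2\,\mathsf d(x,w)+\tfrac{\gamma(\gamma-\gamma_0)}2|w|^2+\Big[\tfrac\vartheta2x^T\Phi x-\phi(\Phi^{1/2}x)\Big]+\tfrac\vartheta2\big(x_+^TPx_+-x^TPx\big).$$

The first two terms form a nonnegative quadratic form that is positive definite in $w$. The bracket has curvature in $[\vartheta-1,\vartheta+1]$ as a function of $\Phi^{1/2}x$. After scaling that variable by $(\vartheta^2-1)^{1/4}$, these three terms take the form $f(Cx+Dw)$, with $f\in\mathscr F_\kappa$ and

$$\kappa=\frac{\gamma+\gamma_0}{\gamma-\gamma_0}.$$

The last term telescopes. Theorem 3.5 therefore applies, up to a known constant in the value, whenever $\Psi(z)-\frac\vartheta2z^TPz$ satisfies Assumption 2.1. The exponent depends only on the gain margin and the accuracy.

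### B. Constraints and nonsmooth costs

Let $f:\mathbb R^p\to[0,\infty]$ be any closed convex function with $f(0)=0$. This includes convex state and input constraints that admit the origin. Queries are now restricted to $\tau>0$, and return no gradient.

**Theorem 5.1:** *Suppose that Assumption 2.1 holds, and that (4) has an optimal output $y^*$ with a multiplier $\lambda^*\in\partial F(y^*)$ satisfying $-\lambda^*\in\partial g(y^*)$. For $\varepsilon\in(0,\frac12]$, $W_K(x)$ can be estimated with expected error at most $\varepsilon(\|y^*\|^2+\|\lambda^*\|^2)$. This takes $O(\varepsilon^{-1}\ln(1/\varepsilon))$ terminal problems and, in expectation, at most $L$ queries and $L\log_2K$ matrix operations, where*

$$L=(n/\varepsilon)^{O(\varepsilon^{-1}\ln(1/\varepsilon))}.$$

*Proof:* Define

$$f_\varepsilon(y)\doteq\min_\xi\Big\{f(\xi)+\frac1{2\varepsilon}|y-\xi|^2\Big\}+\frac\varepsilon2|y|^2.$$

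Its curvature lies in $[\varepsilon,\varepsilon+1/\varepsilon]$, so $f_\varepsilon\in\mathscr F_\kappa$ with $\kappa=4/\varepsilon^2$. Eliminating $y$ from the proximal problem shows that a query to $f_\varepsilon$ requires one query to $f$. Moreover,

$$f_\varepsilon(y_k^*)\le f(y_k^*)+\tfrac\varepsilon2|y_k^*|^2,\qquad f_\varepsilon(y)\ge f(y_k^*)+\langle\lambda_k^*,y-y_k^*\rangle-\tfrac\varepsilon2|\lambda_k^*|^2.$$

Together with the subgradient inequality for $g$, these show that replacing $f$ by $f_\varepsilon$ changes the value by at most $\frac\varepsilon2(\|y^*\|^2+\|\lambda^*\|^2)$.

Since $y^*=\mathrm{prox}_g(y^*-\lambda^*)$, nonexpansiveness gives $\|y^0\|\le2\|y^*\|+\|\lambda^*\|$. Hence $\mathsf E\le\frac{5\varepsilon}4(\|y^*\|^2+\|\lambda^*\|^2)$. Applying Theorem 3.5 to $f_\varepsilon$, with accuracy $\frac25$ and $\theta=\frac12(1+\rho)$, completes the proof. ■

## VI. Conclusions

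At any fixed accuracy, the logarithmic dependence on the horizon provided by max-plus fundamental solutions extends to concave running payoffs with bounded curvature ratio. The cost is polynomial in the dimension, and no decay property of the plant is needed. Doubling is applied only to a quadratic reference problem, where it selects the few times at which the non-quadratic payoff must be examined. The constants are large, so the method is a complexity result rather than a practical solver. The lower bound shows that its dependence on the dimension is intrinsic: up to powers of $\log K$, the exponent in the number of payoff evaluations is asymptotically optimal as $\varepsilon\to0$.
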